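\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\labelenumi}{(\roman{enumi})}
\def\med{{\rm med}}
\def\eps{\varepsilon}
\def\real{{\mathbb R}}

\begin{document}
\title{On the Threshold for the Central Limit Theorem of Self-Scaled Blurring Processes at the Normal Model, with Application to Robust Location Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the blurring process on the real line with a normal weight function whose bandwidth is recomputed at every step as $c$ times a robust scale of the updated points, subject to a mild geometric cap. Location is estimated by the median of the updated points. For normal data, the error is of order $n^{-1/2}$ uniformly over all iterations if and only if $c^2>\sqrt3-1$. Above this threshold the convergence point is asymptotically normal with an explicit variance. At the threshold its error has order $n^{-1/2}\log n$. On an interval just below the threshold its error has an explicit slower polynomial order and no normal limit. With the median absolute deviation as scale, the breakdown point is $1/2$ for every $c$. For normal data and $c^2\ge2$, the estimator is more efficient than the nonblurring estimator with the same initial weight function.

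\noindent{\bf Keywords}: Blurring process, Central limit theorem, Phase transition, Robust estimation.
\end{abstract}

\section{Introduction}

Our subject is the blurring version of the mean-shift algorithm (Fukunaga and Hostetler, 1975; Cheng, 1995). Given real data $x_1,\dots,x_n$, put $x_i^{(0)}=x_i$ and
\begin{equation}\label{eq:blur}
x_i^{(t+1)}=\frac{\int y\,w\big((y-x_i^{(t)})/h_t\big)\,dF_n^{(t)}(y)}{\int w\big((y-x_i^{(t)})/h_t\big)\,dF_n^{(t)}(y)},\qquad w(x)=e^{-x^2/2},
\end{equation}
where $F_n^{(t)}$ is the empirical distribution of $\{x_i^{(t)}\}_{i=1}^n$ and $h_t$ is a bandwidth. The nonblurring version integrates against $F_n=F_n^{(0)}$ at every step, and its fixed points are M-estimates of location.

Blurring is also called the self-updating process (Chen and Shiu, 2007). For a constant bandwidth, its convergence was studied by Cheng (1995), Chen (2015) and Yamasaki and Tanaka (2024). Carreira-Perpi\~n\'an (2006) showed that a normal population stays normal while it contracts, and Chen (2015) studied consistency for normal samples. Chen, Fujisawa, Huang and Hwang (2016) treated weak convergence and the Central Limit Theorem for each fixed $t$. On the basis of simulations, they proposed the median of the points at termination as a robust location estimator. Results for fixed $t$ do not determine the behavior of such an estimator. They leave open whether blurring, run to the end, can be both robust and asymptotically normal.

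With a constant bandwidth the convergence point is not robust. Place $n-1$ points at $0$ and one at $y>0$. If $\omega$ is the current weight between the two groups, the ratio of their step lengths is
\[
\frac{1+(n-1)\omega}{(n-1)(n-1+\omega)}\ge\frac1{(n-1)^2}.
\]
Their common limit is therefore at least $y/\{1+(n-1)^2\}$, which is unbounded in $y$.

Nonblurring robust procedures commonly update the scale of the weight function along with the location (Maronna, 1976; Fujisawa and Eguchi, 2008). We do the same for blurring. For a scale functional $s$ and constants $c>0$ and $0<q<1$, let
\begin{equation}\label{eq:band}
h_0=c\,s(F_n),\qquad h_{t+1}=\min\big\{c\,s(F_n^{(t+1)}),\ q\,h_t\big\}.
\end{equation}
The points stay in place once $h_t=0$. We call (\ref{eq:blur})--(\ref{eq:band}) the \emph{self-scaled blurring process}. The cap $qh_t$ is a safeguard that ensures convergence, and $q$ may be arbitrarily close to $1$. The location estimate at step $t$ is $\mu_n^{(t)}=\med(F_n^{(t)})$, and $\mu_n^{(\infty)}$ denotes its limit.

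Two effects now compete. Each step shrinks a normal cloud by the factor $r=1/(1+c^2)$. It also multiplies the skewness due to sampling by $\lambda=1+3r(1-r)$, and a skewed cloud moves its own median. Step $t$ thus displaces the estimate by about $(r\lambda)^t/\sqrt n$, and $r\lambda=1$ exactly when $c^2=\sqrt3-1$.

We make two contributions. In Section~\ref{sec:main} we prove that, for normal data, this value is the exact threshold for $\sqrt n$-accuracy over the whole run. We obtain the limit law of $\mu_n^{(\infty)}$ above and at the threshold, and its exact rate just below. The threshold depends neither on $s$ nor on $q$. In Section~\ref{sec:app} we show that the estimator can have breakdown point $1/2$, and we compare its variance with that of the nonblurring estimator. Proofs are collected in the Appendix.

We take two ideas from Chen et al.\ (2016), namely order preservation and the linear relation between consecutive empirical processes. The new steps are a deterministic remainder bound that can be iterated about $\log n$ times, and the computation of the spectrum. Growth of sampling fluctuations around a uniform density is known in opinion dynamics (Garnier et al., 2017) and in attention dynamics (Bruno et al., 2025). Our three regimes resemble those of P\'olya urns (Janson, 2004), although here randomness enters only at time $0$.

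\section{Main Results}\label{sec:main}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, $Z\sim\Phi$, and $\zeta=\Phi^{-1}(3/4)$. The supremum norm is $\|\cdot\|$. For a distribution $G$ put
\[
Q_G(p)=\inf\{x:G(x)\ge p\},\quad \med(G)=Q_G(\tfrac12),\quad \sigma(G)=\frac{Q_G(\frac34)-Q_G(\frac14)}{2\zeta}.
\]
We use the constants
\[
r=\frac1{1+c^2},\quad \lambda=1+3r(1-r),\quad \gamma=\frac{\log(1/r)}{\log\lambda},\quad a=(1-r)(1-3r).
\]
Since $r\lambda-1=(1-r)(3r^2-1)$, the statements $c^2>\sqrt3-1$, $r\lambda<1$ and $\gamma>1$ are equivalent. Our conditions are as follows.
\begin{itemize}\itemsep=0pt
\item[C1.] The data are i.i.d.\ normal. By equivariance we take them to be $N(0,1)$.
\item[C2.] The functional $s\ge0$ is location invariant and scale equivariant, and $s(G)=1+O(\|G-\Phi\|)$ as $\|G-\Phi\|\to0$.
\item[C3.] $r<q<1$.
\end{itemize}
Condition C2 holds for $\sigma$ and for the normalized median absolute deviation (MAD), which is $\zeta^{-1}$ times the median of $|X-\med(G)|$ for $X\sim G$. Bounds written with $C$ or $O(\cdot)$ are deterministic and do not depend on the data or on $n$. For fixed $q$ and $s$, the constants in Lemmas~\ref{lem:step}--\ref{lem:iter} can be chosen locally uniformly in $c$.

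\subsection{Weak convergence over logarithmically many iterations}

We begin with a bound that holds for all data. It will control the late iterations, when the cloud is no longer close to normal. Write $Q^{(t)}$ for the quantile function of $F_n^{(t)}$.

\begin{lemma}\label{lem:drift}
Each update is given by a continuous nondecreasing map of $\real$, and $n^{-1}\sum_i|x_i^{(t+1)}-x_i^{(t)}|\le8h_t$. All trajectories converge, and for $0<\delta<1/2$ and $t_0\le t\le\infty$,
\[
Q^{(t_0)}(\tfrac12-\delta)-\frac{8h_{t_0}}{(1-q)\delta}\le\mu_n^{(t)}\le Q^{(t_0)}(\tfrac12+\delta)+\frac{8h_{t_0}}{(1-q)\delta}.
\]
\end{lemma}

We measure the departure of $G$ from normality by
\[
D_G(z)=\Phi(X_G(z))-\Phi(z),\qquad X_G(z)=Q_G(\Phi(z)).
\]
A distribution function on $[0,1]$ and its inverse are equally far from the identity, so $\|D_G\|=\|G-\Phi\|$. Let $G^*$ be the law of $\{X-\med(G)\}/\sigma(G)$ for $X\sim G$.

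Let $\mathcal B$ be the space of bounded Borel functions on $\real$, and put $\phi_1(z)=z\phi(z)$ and $v(z)=z^2\phi(z)$. For $D\in\mathcal B$ define
\[
e_0D=\frac{D(0)}{\phi(0)},\qquad e_1D=\frac{D(\zeta)-D(-\zeta)}{2\zeta\phi(\zeta)},\qquad \Pi D=D-(e_0D)\phi-(e_1D)\phi_1 .
\]
The projection $\Pi$ removes location and scale. Finally, define
\[
J(x,y)=\frac{y-rx}{\sqrt{2\pi}\,(1-r)^{3/2}}\exp\Big\{-\frac{(1-r)x^2}2-\frac{(y-x)^2}{2c^2}\Big\},
\]
\[
MD(x)=\int\partial_yJ(x,y)D(y)\,dy,\qquad L=I+c^2\Pi M.
\]
The next lemma says that $L$ is the derivative of one standardized step. It needs no condition on the tails of $G$.

\begin{lemma}\label{lem:step}
Assume C2. There are $\kappa\in(0,1]$ and $\eps_0>0$ such that the following holds whenever $\eps=\|G-\Phi\|\le\eps_0$.
\begin{enumerate}\itemsep=0pt
\item $\med(G)=e_0D_G+O(\eps^2)$, $\sigma(G)=1+O(\eps)$ and $D_{G^*}=\Pi D_G+O(\eps^{1+\kappa})$.
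\item If $G=G^*$, and $H$ results from one blurring step on $G$ with bandwidth $c\,s(G)$, then $\sigma(H)=r+O(\eps)$,
\[
\med(H)=(1-r)e_0MD_G+O(\eps^{1+\kappa}),\qquad D_{H^*}=LD_G+O(\eps^{1+\kappa}).
\]
\end{enumerate}
\end{lemma}

Call a $C^2$ function $g$ \emph{regular} if $|g|+|g'|+|g''|\le Ae^{-\alpha y^2}$ for some $A,\alpha>0$. Call a functional on $\mathcal B$ \emph{even} if it is invariant under $D(z)\mapsto D(-z)$. Our variances come from odd solutions $\Gamma(u)=\sum_kg_ku^k$ of
\begin{equation}\label{eq:gamma}
\nu\,\Gamma(u)=u\,e^{-r(1-r)u^2/2}\,\Gamma'(ru).
\end{equation}
In terms of coefficients, with $\beta=r(1-r)/2$, this is the recursion
\begin{equation}\label{eq:rec}
(\nu-kr^{k-1})g_k=\sum_{j=1}^{(k-1)/2}\frac{(-\beta)^j}{j!}(k-2j)r^{k-2j-1}g_{k-2j},\qquad k=3,5,\dots
\end{equation}
For $3r^2<1$, let $V=\sum_kk!\,g_k^2$ with $\nu=1$ and $g_1=1$. For $r<3/4$, let $W=\sum_kk!\,g_k^2$ with $\nu=3r^2$, $g_1=0$ and $g_3=1/6$.

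\begin{lemma}\label{lem:spec}
\begin{enumerate}\itemsep=0pt
\item $M\phi=\phi$, $M\phi_1=2r\phi_1$ and $Mv=3r^2v+(1-3r)\phi$. In particular, $Lv=\lambda v$.
\item If $\Lambda$ is a bounded even linear functional, then $\Lambda MD=\int g'D$ for an odd regular $g$. If also $\Lambda M=\nu\Lambda$ with $\nu\ne0$, then $\Lambda D=\int g'D$ for an odd regular $g$ such that $\Gamma(u)=Eg(Z+u)$ solves (\ref{eq:gamma}) and $Eg(Z)^2=\sum_kk!\,g_k^2$.
\item Let $c^2>1/3$ and $1+4r^2(1-r)<\lambda_1<\lambda$. There is an odd regular $\chi$ with $E\chi(Z)^2=W\in(0,\infty)$ such that
\[
\|L^t\|\le C\lambda^t,\qquad \Big\|L^t\Pi D-\lambda^t\Big(\int\chi'D\Big)v\Big\|\le C\lambda_1^t\|D\|.
\]
\end{enumerate}
\end{lemma}

The linear part of $\mu_n^{(t)}$ will be $\Lambda_t=e_0\{rI+(1-r)M\}^t$. By Lemma~\ref{lem:spec}(i), $e_0(M-I)=e_0M\Pi$ and $\Pi\{rI+(1-r)M\}=rL\Pi$. Hence
\begin{equation}\label{eq:Lambda}
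\Lambda_0=e_0,\qquad\Lambda_{t+1}-\Lambda_t=(1-r)r^t\,e_0ML^t\Pi .
\end{equation}

For a given data set write
\[
D=D_{F_n},\quad\eps=\|D\|,\quad G_n^{(t)}=(F_n^{(t)})^*,\quad D_t=D_{G_n^{(t)}},\quad\sigma_t=\sigma(F_n^{(t)}).
\]
When $c^2>1/3$, fix $\lambda_1$ as in Lemma~\ref{lem:spec} with $\lambda_1^{1+\kappa}>\lambda$, and put
\[
S=\int\chi'D,\qquad b_t=\lambda^t|S|+\lambda_1^t\eps,\qquad T=\max\{t:b_t\le\delta_0\}.
\]
Here $S$ is a robust measure of the initial skewness, and $\delta_0$ is a small constant.

\begin{lemma}\label{lem:iter}
Assume C2, C3 and $c^2>1/3$. Let $\delta_0$ be sufficiently small and $b_0\le\delta_0$. For $t\le T$ the cap is inactive, that is, $h_t=c\,s(F_n^{(t)})$. Moreover, $\sigma_t=r^t\{1+O(b_t)\}$,
\[
D_t=L^t\Pi D+O(b_t^{1+\kappa}),\qquad \mu_n^{(t)}=\Lambda_tD+O\Big(\sum_{j\le t}r^jb_j^{1+\kappa}\Big).
\]
For $T\le t\le\infty$ we have $|\mu_n^{(t)}-\mu_n^{(T)}|\le Cr^T$. The constants do not depend on $\delta_0$.
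\end{lemma}

Lemma~\ref{lem:iter} describes the empirical process up to the time at which a normal sample stops looking normal.

\begin{theorem}\label{thm:weak}
Assume C1--C3 and $c^2>1/3$.
\begin{enumerate}\itemsep=0pt
\item If $t_n\to\infty$ and $\lambda^{t_n}=o(\sqrt n)$, then in the supremum norm
\[
\sqrt n\,\lambda^{-t_n}\big\{G_n^{(t_n)}(x)-\Phi(x)\big\}\rightsquigarrow\xi\,x^2\phi(x),\qquad\xi\sim N(0,W).
\]
\item $T=\log n/(2\log\lambda)+O_p(1)$, and $P(\|G_n^{(T)}-\Phi\|\ge\delta)\to1$ for some $\delta>0$.
\end{enumerate}
\end{theorem}

\subsection{Central Limit Theorem above the threshold}

Above the threshold, the scale of the cloud is already $o_p(n^{-1/2})$ when its normal shape is lost. We obtain a deterministic expansion, which at $t=\infty$ is Fr\'echet differentiability in the Kolmogorov distance.

\begin{theorem}\label{thm:clt}
Assume C2, C3 and $c^2>\sqrt3-1$. There are $\kappa'>0$ and an odd regular $\psi$ with $E\psi(Z)^2=V$ such that, for every data set with $\eps=\|F_n-\Phi\|$ sufficiently small and every $0\le t\le\infty$,
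\begin{equation}\label{eq:frechet}
\Big|\mu_n^{(t)}-\frac1n\sum_{i=1}^n\psi(x_i)\Big|\le C\big\{\eps^{1+\kappa'}+(r\lambda)^t\eps\big\}.
\end{equation}
Consequently, under C1, $\sup_t|\mu_n^{(t)}|=O_p(n^{-1/2})$ and
\[
\sqrt n\,\mu_n^{(\tau_n)}\rightsquigarrow N(0,V)
\]
for any random times $\tau_n\to\infty$ in probability, including $\tau_n=\infty$.
\end{theorem}

\subsection{Slower rates at and below the threshold}

Write $Y_n\asymp_py_n$ if both $|Y_n|/y_n$ and its reciprocal are $O_p(1)$.

\begin{theorem}\label{thm:fail}
Assume C1--C3.
\begin{enumerate}
\item If $0<c^2\le\sqrt3-1$, then $\sqrt n\sup_t|\mu_n^{(t)}|\to\infty$ in probability.
\item If $c^2=\sqrt3-1$, then
\[
\frac{\sqrt n}{\log n}\,\mu_n^{(\infty)}\rightsquigarrow N\Big(0,\frac{(4/\sqrt3-2)^2\,W}{(\log3)^2}\Big).
\]
\item If $1/3<c^2<\sqrt3-1$, then $\gamma<1$ and $\sup_t|\mu_n^{(t)}|\asymp_pn^{-\gamma/2}$. For $t_n$ as in Theorem~\ref{thm:weak}(i),
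\[
\sqrt n\,(r\lambda)^{-t_n}\mu_n^{(t_n)}\rightsquigarrow N\big(0,a^2W/(r\lambda-1)^2\big).
\]
\item Fix $s$ and $q\in(1/\sqrt3,1)$. There is $c_0$ with $c_0^2<\sqrt3-1$ such that, for $c_0^2<c^2<\sqrt3-1$,
\[
\mu_n^{(\infty)}\asymp_pn^{-\gamma/2},
\]
and no subsequence of $n^{\gamma/2}\mu_n^{(\infty)}$ has a normal limit.
\end{enumerate}
\end{theorem}

For example, $c^2=1/2$ gives $\gamma/2\approx0.397$ in (iii). Theorems~\ref{thm:clt} and~\ref{thm:fail}(i) together show that $\sup_t|\mu_n^{(t)}|=O_p(n^{-1/2})$ if and only if $c^2>\sqrt3-1$. Parts (ii) and (iv) show that the convergence point changes its rate at the same value.

\section{Application to robust location estimation}\label{sec:app}

\subsection{Breakdown point and consistency}

The following result requires neither normality nor moments. Its second part covers Student-$t$ distributions with any degrees of freedom.

\begin{theorem}\label{thm:robust}
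Let $s$ be the MAD.
\begin{enumerate}\itemsep=0pt
\item For any $c>0$ and $0<q<1$, $\sup_t|\mu_n^{(t)}|$ stays bounded when fewer than $n/2$ observations are replaced by arbitrary values.
\item Let $c\ge2.4$ and $0.9\le q<1$. For every data set the cap is never active, $h_t\le0.9^th_0$, and $|\mu_n^{(\infty)}-\mu_n^{(t)}|\le20h_t$. If the data are i.i.d.\ from a continuous symmetric distribution whose support is an interval, then $\mu_n^{(\infty)}$ converges almost surely to its center.
\end{enumerate}
\end{theorem}

The effect of a small number of outliers follows from (\ref{eq:frechet}). Under C1--C3 and above the threshold, adding $O(\sqrt n)$ arbitrary points $y_j$ changes $\mu_n^{(\infty)}$ by $n^{-1}\sum_j\psi(y_j)+o_p(n^{-1/2})$. The influence function $\psi$ is bounded and decays at a Gaussian rate.

\subsection{Asymptotic variance comparison}

The nonblurring estimator with the same initial weight function is the consistent root of $\sum_i(x_i-\mu)w((x_i-\mu)/h_0)=0$. Put $\psi_0(y)=yw(y/c)$. By standard M-estimation theory (Huber and Ronchetti, 2009), its asymptotic variance under C1 is
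\[
V_0=\frac{E\psi_0(Z)^2}{\{E\psi_0'(Z)\}^2}=(1-r^2)^{-3/2}.
\]

\begin{corollary}\label{cor:eff}
If $c^2\ge2$, then $V<V_0$. For all $c^2>\sqrt3-1$,
\[
V\ge1+\frac{3r^2(1-r)^2}{2(1-3r^2)^2},
\]
so $V/V_0\to\infty$ as $c^2$ decreases to $\sqrt3-1$.
\end{corollary}

Summing the leading terms from (\ref{eq:rec}) gives the following rounded values.
\begin{center}
\begin{tabular}{l|cccc}
$c^2$&9&4&2&1\\\hline
self-scaled blurring, $V$&1.013&1.052&1.190&3.61\\
nonblurring, $V_0$&1.015&1.063&1.193&1.54
\end{tabular}
\end{center}
The gain from self-scaled blurring is modest for wide weight functions, while the loss for narrow ones can be large.

\section{Conclusion}

When its bandwidth follows the MAD of the updated points, the blurring process has a convergence point with breakdown point $1/2$. For normal data and $c^2>\sqrt3-1$, this point has a bounded influence function and obeys a Central Limit Theorem. At the threshold and just below it, the process amplifies sampling skewness enough to change the rate of convergence.

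Two questions remain open. Below the interval in Theorem~\ref{thm:fail}(iv), our lower bounds concern the iterates and not their limit, since we have not excluded that late iterations undo the earlier displacement. For fixed nonnormal distributions we have proved consistency, under the conditions of Theorem~\ref{thm:robust}(ii), but no rate.

\appendix
\section{Appendix}

For a distribution $G$ and $h>0$, the update map is
\[
\eta(x)=\frac{\int y\,w((y-x)/h)\,dG(y)}{\int w((y-x)/h)\,dG(y)}.
\]
Differentiation shows that $h^2\eta'(x)$ is the variance of $G$ reweighted by $w((y-x)/h)$. Thus $\eta$ is nondecreasing, and the updated distribution has quantile function $\eta\circ Q_G$.

\subsection{Proof of Lemma~\ref{lem:drift}}
\begin{proof}
We use a covering argument familiar from kernel regression (Devroye and Wagner, 1980). Take $h=1$ and divide $\real$ into unit intervals $I_k$. For $x\in I_k$ the denominator of $\eta(x)$ is at least $e^{-1/2}G(I_k)$. With $f(u)=|u|w(u)$,
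\begin{align*}
\int|\eta(x)-x|\,dG(x)&\le e^{1/2}\int\sum_k\sup_{x\in I_k}f(y-x)\,dG(y)\\
&\le e^{1/2}\Big(\int f+\int|f'|\Big)=2\sqrt e+4<8.
\end{align*}
Since $h_t\le q^{t-t_0}h_{t_0}$, all trajectories converge. Order is preserved, so $\int_0^1|Q^{(t)}-Q^{(t_0)}|\le8h_{t_0}/(1-q)$. Hence
\[
\delta\mu_n^{(t)}\le\int_{1/2}^{1/2+\delta}Q^{(t)}\le\delta Q^{(t_0)}(\tfrac12+\delta)+\frac{8h_{t_0}}{1-q}.
\]
The lower bound follows by integrating over $[1/2-\delta,1/2]$.
\end{proof}

\subsection{Two auxiliary lemmas}

In this subsection and the next, $\eps=\|G-\Phi\|>0$ is small, $X=X_G$ and $D=D_G$. The positive exponent $\kappa$ may decrease from line to line.

Fix $p\in(0,1)$ and define $R_p>0$ by $\phi(R_p)=\eps^{1-p}$. For $|z|\le R_p$, the density equals $\phi(z)\{1+O(\eps^pR_p)\}$ within distance $2\eps^p$ of $z$. Since $|D|\le\eps$ and $X$ is monotone, it follows that
\begin{equation}\label{eq:quant}
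\begin{aligned}
&|X(z)-z|\le2\eps/\phi(z)\le2\eps^p&&(|z|\le R_p),\\
&\phi(z)\{X(z)-z\}=D(z)+O(\eps^{1+p}R_p)&&(|z|\le R_p),\\
&|X(z)|\ge R_p-1&&(|z|>R_p).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:int}
If $|g|+|g'|+|g''|\le Ae^{-\alpha y^2}$, then $\int g\,d(G-\Phi)=\int g'D+O(A\eps^{1+\kappa})$, with constants depending only on $\alpha$.
\end{lemma}
\begin{proof}
The error is $\int[\{g(X)-g\}\phi-g'D]\,dz$. Choose $p$ with $(1+2\alpha)(1-p)>1$. By (\ref{eq:quant}) and Taylor's formula, the range $|z|\le R_p$ contributes $O(A\eps^{1+p}R_p^2)$. The remaining range contributes at most
\[
CA\eps^{1-p}e^{-\alpha(R_p-1)^2}=A\eps^{(1+2\alpha)(1-p)+o(1)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:transport}
Let $U$ be continuous and nondecreasing, let $0<\theta<1$, and let $k$ satisfy $|k|+|k'|\le C\eps e^{-\alpha x^2}$. Suppose that, whenever $\eps e^{\theta x^2/2}\le1$,
\begin{equation}\label{eq:U}
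|U(x)-x|\le C\eps e^{\theta x^2/2},\qquad\big|\phi(x)\{U(x)-x\}-k(x)\big|\le C\eps^{1+\kappa}e^{Cx^2}.
\end{equation}
Then the image $H$ of $G$ under $U$ satisfies $D_H=D+k+O(\eps^{1+\kappa})$, with a smaller $\kappa>0$.
\end{lemma}
\begin{proof}
Put $\Psi(x)=\Phi(U(x))-\Phi(x)$, so that $D_H=D+\Psi\circ X$. Take $\theta'\in(\theta,1)$ and define $R>0$ by $\eps e^{\theta'R^2/2}=1$.

For $|x|\le R$ we have $|U(x)-x|\le C\eps^{1-\theta/\theta'}$ and $\phi(x)|U(x)-x|\le C\eps$. Therefore $\Psi(x)=\phi(x)\{U(x)-x\}+O(\eps^{1+\kappa})$. The quantity $|\phi(x)\{U(x)-x\}-k(x)|$ is at most $C\eps e^{-\alpha'x^2}$, where $\alpha'=\min\{\alpha,(1-\theta)/2\}$. It is also at most $C\eps^{1+\kappa}e^{Cx^2}$. A weighted geometric mean of these bounds removes the dependence on $x$ and leaves a power of $\eps$ greater than $1$.

For $x>R$, monotonicity gives $U(x)\ge R-1$. Thus $|\Psi(x)|\le1-\Phi(R-1)=\eps^{1/\theta'+o(1)}$, while $|k(x)|\le C\eps^{1+2\alpha/\theta'}$. The case $x<-R$ is the same. Hence $\Psi=k+O(\eps^{1+\kappa})$ on $\real$.

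Finally, apply (\ref{eq:quant}) with $p=1/2$. The difference $|k(X(z))-k(z)|$ is $O(\eps^{3/2})$ for $|z|\le R_{1/2}$, and is at most $\eps^{1+\alpha+o(1)}$ otherwise.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
(i) Expanding $\Phi^{-1}$ at the quartiles and the median gives $\med(G)=e_0D+O(\eps^2)$ and $\sigma(G)=1+e_1D+O(\eps^2)$. Apply Lemma~\ref{lem:transport} with $U(x)=\{x-\med(G)\}/\sigma(G)$ and $k=\Pi D-D$.

(ii) By C2, $h=c+O(\eps)$. Put $r_h=1/(1+h^2)$ and
\[
w_x(y)=w((y-x)/h),\qquad g_x(y)=(y-r_hx)w_x(y).
\]
Gaussian integration gives $\int g_x\,d\Phi=0$ and
\[
\rho_h(x):=\int w_x\,d\Phi=\sqrt{1-r_h}\,e^{-r_hx^2/2}.
\]
Thus
\[
\eta(x)=r_h\{x+\Delta(x)\},\qquad\Delta(x)=\frac{\int g_x\,d(G-\Phi)}{r_h\int w_x\,dG}.
\]
By integration by parts, the numerator is $O(\eps(1+|x|))$, and $|\int w_x\,dG-\rho_h(x)|\le2\eps$.

Fix $\theta\in(r,1)$ and consider $x$ with $\eps e^{\theta x^2/2}\le1$. Then $\eps/\rho_h(x)\le C\eps^{1-r_h/\theta}$ is small, and so
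\begin{equation}\label{eq:Delta1}
|\Delta(x)|\le C\eps(1+|x|)e^{r_hx^2/2}\le C\eps e^{\theta x^2/2}.
\end{equation}
Since $(y-x)^2\ge y^2/2-x^2$, Lemma~\ref{lem:int} applies to $g_x$ with $A=Ce^{Cx^2}$ and $\alpha=1/(8c^2)$. The kernel $\phi(x)g_x(y)/\{r_h\rho_h(x)\}$ equals $c^2J(x,y)$ when $h=c$, and the operator $c^2M$ depends smoothly on $c$ in norm. Therefore
\begin{equation}\label{eq:Delta2}
\phi(x)\Delta(x)=c^2MD(x)+O(\eps^{1+\kappa}e^{Cx^2}).
\end{equation}
The formula for $J$ also gives $|MD|+|(MD)'|\le C\eps e^{-\alpha x^2}$ for some $\alpha>0$.

Now $\med(H)=\eta(0)=r_h\Delta(0)$, which gives the stated median because $rc^2=1-r$. The quartiles $q_\pm$ of $G$ satisfy $q_\pm=\pm\zeta+O(\eps)$ and $q_+-q_-=2\zeta$. Hence $\sigma(H)=r_h(1+d)$, where
\[
d=\frac{\Delta(q_+)-\Delta(q_-)}{2\zeta}=c^2e_1MD+O(\eps^{1+\kappa}).
\]
The distribution $H^*$ is the image of $G$ under the nondecreasing map
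\[
U(x)=\frac{\eta(x)-\eta(0)}{\sigma(H)}=x+\frac{\Delta(x)-\Delta(0)-xd}{1+d}.
\]
By (\ref{eq:Delta1}) and (\ref{eq:Delta2}), $U$ satisfies (\ref{eq:U}) with $k=c^2\Pi MD$. Lemma~\ref{lem:transport} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:spec}}
\begin{proof}
(i) Let $Y\sim N(rx,1-r)$ have density $p_x$. Completing the square gives
\begin{equation}\label{eq:J}
J(x,y)\phi(y)=\phi(x)\,\frac{y-rx}{1-r}\,p_x(y).
\end{equation}
For a polynomial $P$, two integrations by parts then give
\begin{equation}\label{eq:poly}
M(P\phi)(x)=\phi(x)\,E\{P(Y)+YP'(Y)-P''(Y)\}.
\end{equation}
Take $P=1,z,z^2$ and note that $\Pi v=v$.

(ii) The map $y\mapsto J(\cdot,y)$ is smooth with values in $C_0(\real)$, and it and its derivatives decay at a Gaussian rate in norm. So $g(y)=\Lambda J(\cdot,y)$ is regular and $\Lambda MD=\int g'D$. It is odd because $J(-x,-y)=-J(x,y)$.

If $\Lambda M=\nu\Lambda$, replace $g$ by $g/\nu$. Then $\Lambda D=\int g'D$ and $\nu g(y)=\int g'(x)J(x,y)\,dx$. Multiply by $\phi(y)e^{uy}$ and integrate, using (\ref{eq:J}):
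\[
\nu e^{u^2/2}\Gamma(u)=ue^{(1-r)u^2/2}\int g'(x)\phi(x)e^{rux}dx=ue^{(1-r+r^2)u^2/2}\,\Gamma'(ru).
\]
This is (\ref{eq:gamma}). Since $\Gamma(u)=E\{g(Z)e^{uZ-u^2/2}\}$, the $g_k$ are the coefficients of $g$ in the monic Hermite polynomials. Parseval's identity gives $Eg(Z)^2=\sum k!\,g_k^2$.

(iii) By the Arzel\`a--Ascoli theorem, $K=c^2\Pi M$ is compact on $\mathcal B$, with range in $C_0(\real)$. Let $\mathcal P_m$, $m\ge1$, consist of $\phi$ times the polynomials of degree at most $m$. By (\ref{eq:poly}), $K$ is triangular on $\mathcal P_m$, with diagonal entries
\[
0,\quad0,\quad c^2(j+1)r^j\quad(2\le j\le m).
\]
The union of the $\mathcal P_m$ is dense in $C_0(\real)$. Indeed, if a finite signed measure annihilates it, then $\phi$ times this measure has an entire Fourier transform with all derivatives zero at the origin.

The Riesz projection of $K$ at a nonzero eigenvalue has finite-dimensional range contained in $C_0(\real)$, and it preserves every $\mathcal P_m$ (see Kato, 1976, Chapter III, Section 6). By density its range lies in some $\mathcal P_m$. The nonzero eigenvalues of $K$, with algebraic multiplicity, are therefore exactly $c^2(j+1)r^j$, $j\ge2$.

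These numbers decrease strictly when $r<3/4$, that is, when $c^2>1/3$. Thus $\lambda$ is a simple eigenvalue of $L$, and the rest of the spectrum lies in $[1,1+4r^2(1-r)]$. Integrating the resolvent over the circle of radius $\lambda_1$ gives
\[
L^t=\lambda^tv\,\ell+O(\lambda_1^t),
\]
where $\ell$ is a bounded functional with $\ell L=\lambda\ell$ and $\ell v=1$. The bound is locally uniform in $c$, because $L$ is norm-continuous in $c$.

The functional $\ell\Pi$ is even, since $\Pi$ and $M$ commute with reflection and $v$ is even. From $L\Pi=\Pi(I+c^2M)$ we get $\ell\Pi M=3r^2\ell\Pi$. Part (ii) now gives $\ell\Pi D=\int\chi'D$. The identities $\ell\Pi\phi=0$ and $\ell\Pi v=1$ say that $g_1=0$ and $g_3=1/6$. Hence $E\chi(Z)^2=W\ge1/6$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:iter}}
\begin{proof}
By Lemma~\ref{lem:spec}, $\|L^t\Pi D\|\le C_1b_t$. Let $t\le T$, and suppose that for all $j<t$ the cap is inactive and $\|D_j\|\le2C_1b_j$. By equivariance and Lemma~\ref{lem:step},
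\[
D_0=\Pi D+O(b_0^{1+\kappa}),\qquad D_{j+1}=LD_j+O(b_j^{1+\kappa})\quad(j<t).
\]
Since $b_j\le\lambda_1^{j-t}b_t$ and $\lambda<\lambda_1^{1+\kappa}$,
\[
\|D_t-L^t\Pi D\|\le C\sum_{j\le t}\lambda^{t-j}b_j^{1+\kappa}\le C_2b_t^{1+\kappa}.
\]
For small $\delta_0$ this gives $\|D_t\|\le2C_1b_t$. If $t\ge1$, then C2 and Lemma~\ref{lem:step} give $c\,s(F_n^{(t)})/h_{t-1}=r+O(\delta_0)<q$. The cap is thus inactive at $t$, and the induction is complete.

Multiplying the relations $\sigma_{j+1}=r\sigma_j\{1+O(b_j)\}$ gives the formula for $\sigma_t$. For $j<T$,
\begin{align*}
\mu_n^{(j+1)}-\mu_n^{(j)}&=\sigma_j\big\{(1-r)e_0MD_j+O(b_j^{1+\kappa})\big\}\\
&=(1-r)r^je_0ML^j\Pi D+O(r^jb_j^{1+\kappa}).
\end{align*}
Sum over $j$ and use (\ref{eq:Lambda}) and Lemma~\ref{lem:step}(i). Finally, for $t\ge T$, Lemma~\ref{lem:drift} with $\delta=1/4$ gives
\[
|\mu_n^{(t)}-\mu_n^{(T)}|\le2\zeta\sigma_T+\frac{32h_T}{1-q}\le Cr^T.\qedhere
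\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}
\begin{proof}
Donsker's theorem gives $\eps=O_p(n^{-1/2})$. By Lemma~\ref{lem:int},
\begin{equation}\label{eq:S}
\sqrt n\,S=n^{-1/2}\sum_i\chi(x_i)+o_p(1)\rightsquigarrow N(0,W).
\end{equation}
Thus $\lambda^T\le\delta_0/|S|=O_p(\sqrt n)$, and so $\lambda_1^T\eps=o_p(1)$. Since $b_{T+1}>\delta_0$, with probability tending to one
\begin{equation}\label{eq:T}
\delta_0/(2\lambda)\le\lambda^T|S|\le\delta_0 .
\end{equation}
This gives the formula for $T$. By Lemmas~\ref{lem:spec} and~\ref{lem:iter},
\[
D_t=\lambda^tSv+O(\lambda_1^t\eps+b_t^{1+\kappa})\qquad(t\le T).
\]
In particular, $\|D_T\|\ge\delta_0\|v\|/(2\lambda)-C\delta_0^{1+\kappa}-o_p(1)$. This proves (ii) for small $\delta_0$.

In (i), $P(t_n\le T)\to1$ and $D_{t_n}=\lambda^{t_n}\{Sv+o_p(n^{-1/2})\}$. It remains to invert, as in Vervaat (1972). Let $G=G_n^{(t_n)}$, and put $B=D_G\circ\Phi^{-1}$ on $(0,1)$ and $B=0$ elsewhere. For $p=G(x)$,
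\[
B(p)\le\Phi(x)-G(x)\le B(p+),\qquad|p-\Phi(x)|\le\|D_G\|.
\]
The function $v\circ\Phi^{-1}$, extended by zero, is uniformly continuous. Hence $G-\Phi=-\lambda^{t_n}\{Sv+o_p(n^{-1/2})\}$, and (\ref{eq:S}) proves (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}
\begin{proof}
Here $r\lambda<1$. By (\ref{eq:Lambda}), $\Lambda_t$ converges in norm to an even functional $\Lambda_\infty$, with $\|\Lambda_t-\Lambda_\infty\|\le C(r\lambda)^t$. The definition of $\Lambda_t$ gives $\Lambda_\infty M=\Lambda_\infty$ and $\Lambda_\infty\phi=1$. By Lemma~\ref{lem:spec}(ii), $\Lambda_\infty D=\int\psi'D$ for an odd regular $\psi$ with $g_1=1$. Thus $E\psi(Z)^2=V$.

Choose $0<\kappa'\le\kappa$ with $1+\kappa'<\gamma$, so that $r\lambda^{1+\kappa'}<1$. For $j\le T$ we have $b_j\le\min\{1,C\lambda^j\eps\}$. Lemma~\ref{lem:iter} therefore gives
\begin{equation}\label{eq:early}
|\mu_n^{(t)}-\Lambda_\infty D|\le C\{\eps^{1+\kappa'}+(r\lambda)^t\eps\}\qquad(t\le T).
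\end{equation}
Since $\delta_0<b_{T+1}\le C\lambda^T\eps$, we have $\lambda^{-T}\le C\eps$. Both $r^T=\lambda^{-\gamma T}$ and $(r\lambda)^T\eps$ are then $O(\eps^\gamma)$. The last bound in Lemma~\ref{lem:iter} extends (\ref{eq:early}) to all $t\le\infty$.

By Lemma~\ref{lem:int}, $\Lambda_\infty D=n^{-1}\sum_i\psi(x_i)+O(\eps^{1+\kappa'})$, after decreasing $\kappa'$ if necessary. This proves (\ref{eq:frechet}). The remaining claims follow from $\eps=O_p(n^{-1/2})$ and the classical Central Limit Theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}
\begin{proof}
Throughout, $r\ge1/\sqrt3$, so $r\lambda\ge1$ and $a<0$.

(i) Fix $t$. For small $\eps$, repeated use of Lemma~\ref{lem:step} shows that the cap is inactive up to step $t$. With (\ref{eq:Lambda}) it gives $\mu_n^{(t)}=\Lambda_tD+O(\eps^{1+\kappa})$, where the constant may depend on $t$. This does not require $c^2>1/3$.

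By the binomial formula and Lemma~\ref{lem:spec}(ii), $\Lambda_tD=r^te_0D+\int f_t'D$ with $f_t$ odd and regular. The representation of the sample median (Bahadur, 1966) states that
\[
e_0D=\frac1n\sum_i\frac{{\rm sgn}(x_i)}{2\phi(0)}+o_p(n^{-1/2}).
\]
Together with Lemma~\ref{lem:int}, it gives $\sqrt n\,\mu_n^{(t)}\rightsquigarrow N(0,V_t)$, where $V_t=E\psi_t(Z)^2$ and $\psi_t=f_t+r^t\,{\rm sgn}/\{2\phi(0)\}$. Integration by parts, (\ref{eq:Lambda}) and Lemma~\ref{lem:spec}(i) yield
\[
E\{\psi_t(Z)(Z^3-3Z)\}=\Lambda_t(v-\phi)=a\sum_{j<t}(r\lambda)^j-1.
\]
By the Cauchy--Schwarz inequality, $V_t\ge a^2t^2/6$. For every $A>0$,
\[
\limsup_nP\big(\sqrt n\sup_j|\mu_n^{(j)}|\le A\big)\le P(\sqrt{V_t}\,|Z|\le A),
\]
and the right side tends to $0$ as $t\to\infty$.

In the remaining parts $c^2>1/3$. Lemmas~\ref{lem:spec} and~\ref{lem:iter} and (\ref{eq:Lambda}) give, for $t\le T$,
\begin{equation}\label{eq:main}
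\mu_n^{(t)}=aS\sum_{j<t}(r\lambda)^j+O\Big(\eps\sum_{j\le t}(r\lambda_1)^j\Big)+O\big(r^t(\lambda^t|S|)^{1+\kappa}\big).
\end{equation}
Here we used $b_j^{1+\kappa}\le2(\lambda^j|S|)^{1+\kappa}+2\lambda_1^j\eps$ and summed a geometric series of ratio $r\lambda^{1+\kappa}\ge\lambda^\kappa>1$. In particular, the constants stay bounded as $c^2$ increases to $\sqrt3-1$.

(ii) Now $r\lambda=1$, $r\lambda_1<1$, $\lambda=\sqrt3$ and $a=2-4/\sqrt3$. At $t=T$ both errors in (\ref{eq:main}) are $O(\eps)$, and $r^T=O_p(n^{-1/2})$ by (\ref{eq:T}). Thus $\mu_n^{(\infty)}=aST+O_p(n^{-1/2})$. Since $T=\log n/\log3+O_p(1)$, the claim follows from (\ref{eq:S}).

(iii) Now $r\lambda>1$ and $\eps/|S|=O_p(1)$. For any possibly random $t\le T$ that tends to infinity in probability, (\ref{eq:main}) becomes
\begin{equation}\label{eq:sub}
\mu_n^{(t)}=(r\lambda)^tS\Big\{\frac a{r\lambda-1}+O\big((\lambda^t|S|)^\kappa\big)+o_p(1)\Big\}.
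\end{equation}
Taking $t=t_n$ gives the normal limit.

On the event (\ref{eq:T}), both $r^T$ and $(r\lambda)^T|S|$ lie between positive constant multiples of $|S|^\gamma$. So (\ref{eq:main}) and the last bound in Lemma~\ref{lem:iter} give $\sup_t|\mu_n^{(t)}|=O_p(n^{-\gamma/2})$. For the lower bound take $t=T-t_0$ in (\ref{eq:sub}), with a fixed $t_0$ so large that the $O$-term is less than $|a|/\{2(r\lambda-1)\}$.

(iv) By Lemma~\ref{lem:iter} and (\ref{eq:T}),
\[
|\mu_n^{(\infty)}-\mu_n^{(T)}|\le Cr^T\le\frac{2C\lambda}{\delta_0}(r\lambda)^T|S|.
\]
Choose $\kappa$, $\lambda_1$ and $\delta_0$ independently of $c$ in a neighborhood of the threshold. Taking $t=T$ in (\ref{eq:sub}), we find a constant $C_3$, also independent of $c$, such that for each such $c$ below the threshold
\[
P\Big(\Big|\frac{\mu_n^{(\infty)}}{(r\lambda)^TS}-\frac a{r\lambda-1}\Big|\le C_3\Big)\to1.
\]
The ratio $|a|/(r\lambda-1)=(3r-1)/(3r^2-1)$ tends to infinity at the threshold. Choose $c_0$ so that it exceeds $2C_3$ for $c_0^2<c^2<\sqrt3-1$. For such $c$, with probability tending to one,
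\[
C^{-1}|\sqrt n\,S|^\gamma\le n^{\gamma/2}|\mu_n^{(\infty)}|\le C|\sqrt n\,S|^\gamma .
\]
This gives the rate. By (\ref{eq:S}), for any subsequential limit $Y$ and small $x>0$, $P(|Y|\le x)$ lies between positive multiples of $x^{1/\gamma}$. Since $1/\gamma>1$, no normal law, degenerate or not, has this property.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}
\begin{proof}
(i) Suppose $k<n/2$ points are replaced, and take $0<\delta<1/2-k/n$. Then $Q^{(0)}(1/2\pm\delta)$ and the median lie within the range of the original data. Also, $\zeta s(F_n)$ is at most the length of that range. Apply Lemma~\ref{lem:drift} with $t_0=0$.

(ii) Let $G$ have median $m$, and let $h=c\,s(G)>0$. The interval $I=[m-\zeta s(G),m+\zeta s(G)]$ has mass at least $1/2$. Fix $x\in I$ and put $u=(y-x)^2/h^2$. For $y\in I$ we have $u\le(2\zeta/c)^2<0.32$, so
\[
(u-0.9)e^{-u/2}\le-0.58e^{-0.16}<-0.49.
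\]
For all $y$, the same expression is at most $2e^{-1.45}<0.47$. Its integral against $G$ is therefore negative, and
\[
\eta'(x)\le\frac{\int ue^{-u/2}\,dG(y)}{\int e^{-u/2}\,dG(y)}<0.9\qquad(x\in I).
\]
The new median is $\eta(m)$, so the new MAD is at most $0.9\,s(G)$. By induction the cap is never active. Moreover, $|\eta(m)-m|\le he^{-1/2}/(\frac12e^{-0.04})<2h$. Summing over the steps gives $|\mu_n^{(\infty)}-\mu_n^{(t)}|\le20h_t$.

Now let $F$ be symmetric about $0$ with a continuous, strictly increasing quantile function. Its update map is odd and strictly increasing, so every population iterate $F^{(t)}$ has the same properties. The median and the MAD are weakly continuous at such distributions, and the MAD is positive. Also, $\eta(x)$ is jointly continuous in $(G,h,x)$ for $h>0$. By induction, almost surely $F_n^{(t)}\to F^{(t)}$ weakly and $\mu_n^{(t)}\to0$ for every $t$. Hence $\limsup_n|\mu_n^{(\infty)}|\le20\cdot0.9^tc\,s(F)$ for every $t$, which proves consistency.
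\end{proof}

\subsection{Proof of Corollary~\ref{cor:eff}}
\begin{proof}
By (\ref{eq:rec}), $g_3=-\beta/(1-3r^2)$, and the lower bound is $V\ge1+6g_3^2$.

Let $r\le1/3$ and $\Gamma_0(u)=ue^{ru^2/2}=\sum_kd_ku^k$. Write $\preceq$ for coefficientwise inequality. Since $\beta+3r^3/2\le r/2$,
\[
ue^{\beta u^2}\Gamma_0'(ru)=u(1+r^3u^2)e^{(\beta+r^3/2)u^2}\preceq ue^{(\beta+3r^3/2)u^2}\preceq\Gamma_0(u),
\]
and the first inequality is strict for odd $k\ge5$. Comparison with (\ref{eq:rec}) gives $|g_k|\le d_k$ by induction, with strict inequality for odd $k\ge5$. Therefore
\[
V<\sum_kk!\,d_k^2=\sum_{j\ge0}(2j+1)\binom{2j}j\Big(\frac{r^2}4\Big)^j=(1-r^2)^{-3/2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bahadur} Bahadur, R.R. (1966). A note on quantiles in large samples. {\em Annals of Mathematical Statistics}, 37:577--580.

\bibitem{Bruno} Bruno, G., Pasqualotto, F. and Agazzi, A. (2025). Emergence of meta-stable clustering in mean-field transformer models. {\em International Conference on Learning Representations}.

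\bibitem{CP} Carreira-Perpi\~n\'an, M.\'A. (2006). Fast nonparametric clustering with Gaussian blurring mean-shift. {\em Proceedings of the 23rd International Conference on Machine Learning}, 153--160.

\bibitem{Chen} Chen, T.-L. (2015). On the convergence and consistency of the blurring mean-shift process. {\em Annals of the Institute of Statistical Mathematics}, 67:157--176.

\bibitem{CFHH} Chen, T.-L., Fujisawa, H., Huang, S.-Y. and Hwang, C.-R. (2016). On the weak convergence and Central Limit Theorem of blurring and nonblurring processes with application to robust location estimation. {\em Journal of Multivariate Analysis}, 143:165--184. arXiv:1412.1411.

\bibitem{CS} Chen, T.-L. and Shiu, S.-Y. (2007). A clustering algorithm by self-updating process. {\em JSM Proceedings}, Statistical Computing Section, 2034--2038.

\bibitem{Cheng} Cheng, Y. (1995). Mean shift, mode seeking, and clustering. {\em IEEE Transactions on Pattern Analysis and Machine Intelligence}, 17:790--799.

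\bibitem{DW} Devroye, L. and Wagner, T.J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. {\em Annals of Statistics}, 8:231--239.

\bibitem{FE} Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. {\em Journal of Multivariate Analysis}, 99:2053--2081.

\bibitem{FH} Fukunaga, K. and Hostetler, L.D. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. {\em IEEE Transactions on Information Theory}, 21:32--40.

\bibitem{GPY} Garnier, J., Papanicolaou, G. and Yang, T.-W. (2017). Consensus convergence with stochastic effects. {\em Vietnam Journal of Mathematics}, 45:51--75.

\bibitem{HR} Huber, P.J. and Ronchetti, E.M. (2009). {\em Robust Statistics}, 2nd ed. Wiley.

\bibitem{Janson} Janson, S. (2004). Functional limit theorems for multitype branching processes and generalized P\'olya urns. {\em Stochastic Processes and their Applications}, 110:177--245.

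\bibitem{Kato} Kato, T. (1976). {\em Perturbation Theory for Linear Operators}, 2nd ed. Springer.

\bibitem{Maronna} Maronna, R.A. (1976). Robust M-estimators of multivariate location and scatter. {\em Annals of Statistics}, 4:51--67.

\bibitem{Vervaat} Vervaat, W. (1972). Functional central limit theorems for processes with positive drift and their inverses. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 23:245--253.

\bibitem{YT} Yamasaki, R. and Tanaka, T. (2024). Convergence analysis of blurring mean shift. arXiv:2402.15146.

\end{thebibliography}
\end{document}
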